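\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hU}{\widehat U}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\title{\bf Distributed Principal Component Analysis without an Eigengap: the Exact Rate per Communication Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are spread over many machines, rounds of communication are a main cost of principal component analysis (PCA). We consider the gap-free problem of finding an $L$-dimensional subspace that is almost orthogonal to all eigenvectors of the pooled covariance whose eigenvalues lie at least $g$ below the $L$-th one. The central machine holds a covariance matrix within spectral distance $\kappa$ of the pooled one. Chen, Lee, Li and Yang obtained an error exponentially small in $\sqrt{T/L}$ after $T$ rounds, for small $\kappa/g$. We obtain the error $\exp\{-T\operatorname{arccosh}(1+g/\kappa)\}$, up to polynomial factors, for every $L$ and every $\kappa/g$. In the worst case, no protocol with sufficiently subquadratic communication has a better exponent. For deterministic protocols based on matrix--vector products, we show that the exact exponent is $\operatorname{arccosh}(g/\kappa-1)$ when $g>2\kappa$, and that no guarantee is possible otherwise. Our estimator applies a one-sided Chebyshev filter whose poles lie where its growth is exactly cancelled by the convergence of a preconditioned linear solver.
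\end{abstract}

\section{Introduction}

Large data sets are often stored on several machines that cannot afford to exchange their samples or their $d\times d$ covariance matrices. Principal components must then be computed through repeated exchanges of a few vectors, and each exchange makes all machines wait. This paper determines how much accuracy one exchange can buy.

Let $\hS_1,\dots,\hS_K$ be the local sample covariance matrices, and let $\hS$ be their average, with eigenvalues $\hl_1\ge\dots\ge\hl_d$. The first machine acts as the center. Our only assumption on the data is that it knows a number $\kappa>0$ with
\begin{equation}\label{eq:sim}
\|\hS-\hS_1\|\le\kappa .
\end{equation}
With $m\ge d$ independent sub-Gaussian observations per machine, $\kappa$ is of order $\sqrt{d/m}$. We assume no gap between $\hl_L$ and $\hl_{L+1}$. Following \cite{AL,CLLY}, we fix $\delta\in(0,1)$, write $g=\delta\hl_L>0$, and assess an orthonormal $V\in\R^{d\times L}$ by
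\[
\err(V)=\|\hU_{\le(1-\delta)\hl_L}^\top V\|,
\]
where $\hU_{\le\theta}$ collects the eigenvectors of $\hS$ with eigenvalues at most $\theta$.

Averaging local eigenspaces \cite{FWWZ} takes one round, but its bias need not vanish as $K$ grows. Chen, Lee, Li and Yang \cite{CLLY} avoid this bias by nesting three loops: deflation, shift-and-invert iteration, and a linear solver preconditioned by $\hS_1$. In terms of the total number $T$ of rounds, their main result (Theorem 3.6 and Corollary 3.7 there) reads
\begin{equation}\label{eq:old}
\err(V)=O\Big(L\,(\hl_1/g)^{1/2}\,(6\kappa/g)^{\frac12\sqrt{T/L}}\Big)
\end{equation}
when $\kappa/g$ is small enough. It is natural to ask whether the exponent can be made linear in $T$ and free of $L$, whether $\kappa/g$ has to be small, and what the best rate is.

We answer these questions in terms of the function $\alpha(u)=\operatorname{arccosh}(1+u)$, and make three contributions. First, for $g>2\kappa$, a deterministic estimator satisfies
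\begin{equation}\label{eq:new1}
\err(V)\le8(T+1)^2e^{-T\alpha(g/\kappa-2)}\le 8(T+1)^2\Big(\frac{\kappa}{2g-3\kappa}\Big)^{T}.
\end{equation}
This bound does not involve $L$, $d$ or $\hl_1$. Second, a random start removes the restriction on $\kappa/g$ and gives
\begin{equation}\label{eq:new2}
\err(V)=O_p\big(\sqrt d\,L^2T^2\,e^{-T\alpha(g/\kappa)}\big).
\end{equation}
This bound uses the value of $\hl_L$, but a search for that value does not affect the leading term: error $\varepsilon$ is reached in $(1+o(1))\log(1/\varepsilon)/\alpha(g/\kappa)$ rounds as $\varepsilon\to0$. Third, both exponents are optimal in the worst case under \eqref{eq:sim}. The first is optimal among deterministic protocols that exchange matrix--vector products. The second is optimal among randomized protocols with arbitrary messages of limited total length. Our rounds carry more vectors than those of \cite{CLLY}; Remark \ref{rem:cost} compares the totals.

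Among other multi-round methods, the closest is that of Garber, Shamir and Srebro \cite{GSS}. For $L=1$ and an actual eigengap $g$, it needs $\sqrt{1+\kappa/g}$ rounds times logarithmic factors. Accelerated preconditioned eigensolvers \cite{SC,SCB} likewise treat one eigenvector with a gap. Shifted subspace iteration \cite{LZZ} handles general $L$, with a gap and at a rate set by the spread of the trailing eigenvalues. Block Krylov and momentum methods \cite{MM,AEM} need about $\delta^{-1/2}\log(d/\varepsilon)$ rounds however small $\kappa$ is. We know of no earlier gap-free bound with the order of either exponent above, even apart from the constant.

The difficulty is that, without a gap, there is no isolated subspace to which a preconditioned iteration could contract. We instead apply one function of $\hS$ to a starting block. Rational filters evaluated through shifted linear systems are standard \cite{Pol}, and so is preconditioning those systems; see \cite{RH}. Our rational step function is of Newman's type \cite{New}. Our solver is a damped Crank--Nicolson leapfrog scheme, analyzed by the energy method of \cite{LT}. The new point is how they fit together. At the shift $\ii y$ the solver contracts by $\sqrt{1+y^2}-y$ per round, which is exactly the reciprocal of the growth per degree of a Chebyshev polynomial at $\ii y$. Our first lower bound combines the alternating chain of \cite{AS} with a vector form of pointer chasing \cite{NW}. The second is a resisting-oracle argument in the style of \cite{NY}.

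\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, and $\re$ for the entrywise real part. The top $S$ eigenvectors of $\hS$ form $\hU_S$. For $Y\in\R^{d\times S}$, $\operatorname{orth}(Y)$ is an orthonormal $d\times S$ matrix whose range contains that of $Y$. The Chebyshev polynomial $C_s$ is defined by $C_s(\cosh a)=\cosh(sa)$. The function $\alpha$ is increasing and concave on $[0,\infty)$, with
\[
\min\{\sqrt u,2\}\le\alpha(u)\le\sqrt{2u},\qquad e^{\alpha(u)}\ge1+2u .
\]
Constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Paper organization}
Section \ref{sec:setup} describes the algorithm. Section \ref{sec:theory} states the upper and lower bounds, and Section \ref{sec:disc} discusses their limits. All proofs are in Appendix \ref{app}.

\section{Problem Setups}\label{sec:setup}

In one \emph{round}, the center sends a message to the other machines and each of them replies. In a \emph{product protocol}, the message is a list of vectors and machine $k$ returns their products with $\hS_k$. By averaging, the center learns their products with $\hS$. The algorithm of \cite{CLLY} can be run in this form, and so can ours.

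Fix a threshold $\theta\ge0$ and integers $s\ge1$, $r\ge0$. Put $R=s+r$, and let $J$ be the least positive integer with $4^J\ge\theta/\kappa$. Our main theorem uses $r=0$; positive $r$ serves only to shorten the messages. Define
\[
X=I+(\hS-\theta I)/\kappa,\qquad D=I+(\hS_1-\theta I)/\kappa,\qquad E=X-D .
\]
Then $\|E\|\le1$, and the eigenvalues of $\hS$ in $[0,\theta]$ become eigenvalues of $X$ in $[-4^J,1]$.

The polynomial $C_s$ is bounded on $[-1,1]$ and grows on both sides of it. We remove the growth on the left with a rational step function $h$:
\begin{equation}\label{eq:filter}
f=ph,\qquad p(x)=x^rC_s(x),\qquad h=\frac1{1+\beta},\qquad
\beta(x)=\prod_{j=1}^J\Big(\frac{4^j-2x}{4^j+2x}\Big)^{2jR}.
\end{equation}
Let $M=RJ(J+1)/2$ and $\phi(y)=4R\sum_{j=1}^Jj\arctan(2y/4^j)$. The function $\phi$ increases from $0$ to $2\pi M$ on $[0,\infty)$. For $\nu=1,\dots,M$, define $y_\nu,w_\nu>0$ by $\phi(y_\nu)=(2\nu-1)\pi$ and $w_\nu=1/\phi'(y_\nu)$. Lemma \ref{lem:filter} shows that, for real $x$,
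\begin{equation}\label{eq:pf}
f(x)=q(x)+2\sum_{\nu=1}^Mw_\nu\re\frac{p(\ii y_\nu)}{x-\ii y_\nu},\qquad
q(x)=\frac{p(x)}2+2\sum_{\nu=1}^Mw_\nu\re\frac{p(x)-p(\ii y_\nu)}{x-\ii y_\nu}.
\end{equation}
Here $q$ is a real polynomial of degree $R$.

To apply $f(X)$ to a block $G$, it remains to solve $(X-\ii yI)Z=G$ at each node $y=y_\nu$. With $c=\sqrt{1+y^2}$ and $\rho=c-y$, we start from $Z_{-1}=Z_0=0$ and iterate
\begin{equation}\label{eq:rec}
(D-\ii cI)Z_{t+1}=(1+\rho^2)(G-EZ_t)-\rho^2(D+\ii cI)Z_{t-1}.
\end{equation}
Only the product $EZ_t$ needs communication, and all nodes share the same rounds.

\begin{algorithm}[ht]
\caption{Distributed one-sided Chebyshev filter}\label{alg}
\textbf{Input:} $\kappa,\theta,s,r$ and a block $G\in\R^{d\times S}$.
\begin{algorithmic}[1]
\STATE For each node $y_\nu$, the center computes the iterate $Z_{\nu,1}$ of \eqref{eq:rec} on its own.
\FOR{$t=1,\dots,R$}
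\STATE The center sends $X^{t-1}G$ and the real and imaginary parts of all $Z_{\nu,t}$.
\STATE Machine $k$ returns their products with $\hS_k$.
\STATE The center forms $X^tG$ and all $Z_{\nu,t+1}$.
\ENDFOR
\STATE \textbf{Output:} $Y=q(X)G+2\sum_\nu w_\nu\re\{p(\ii y_\nu)Z_{\nu,R+1}\}$ and $V=\operatorname{orth}(Y)$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cost}
Each machine sends $S(2M+1)=O(SRJ^2)$ vectors per round. After one eigendecomposition of $\hS_1$, each vector costs the center $O(d^2)$ operations. With $S=L$ and $R=T$, the total is $O(LT^2J^2)$ vectors per machine, where $J=O(\log(2+\hl_L/\kappa))$ for all thresholds used below. For small $\kappa/g$, the bound \eqref{eq:old} needs order $LT^2$ rounds of one vector each to reach the decay in \eqref{eq:new1}. So the rounds fall from order $LT^2$ to $T$, while the total number of vectors may grow by a factor $O(J^2)$.
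\end{remark}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Distributed evaluation of the filter}

We begin with the shape of the filter and the speed of the solver.

\begin{lemma}\label{lem:filter}
The expansion \eqref{eq:pf} holds, and $\sum_\nu w_\nu/y_\nu^2\le4R/9$. Moreover, $|f|\le1$ on $[-4^J,1]$ and $f\ge C_s/2$ on $[1,\infty)$. If $r\ge1$, then also $f\ge C_s-2^{-r}$ on $[1,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:solver}
For $y>0$ and $t\ge0$, the iterates \eqref{eq:rec} have the form $Z_t=A_tG$, where $A_t=A_t^\top$ does not depend on $G$ and
\[
\|A_t-(X-\ii yI)^{-1}\|\le(1+\sqrt2\,t)\,\rho^t/y .
\]
\end{lemma}

Since $|C_s(\ii y)|\le\rho^{-s}$, the two exponentials cancel at every node. Thus the algorithm makes only a polynomial error in a matrix whose leading eigenvalues are exponentially large.

\begin{lemma}\label{lem:F}
Algorithm \ref{alg} returns $Y=FG$, where $F$ is real and symmetric, does not depend on $G$, and satisfies $\|F-f(X)\|\le2^{-r}\{(R+1)^2-1\}$.
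\end{lemma}

\subsection{Distributed estimation of the leading eigenspace}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sim}, and run Algorithm \ref{alg} for $T\ge1$ rounds, with $s=T$ and $r=0$. In (a) and (b), let $0\le\theta<\hl_L$, $a=\alpha((\hl_L-\theta)/\kappa)$ and $\chi=\|G\|/\sigma_{\min}(\hU_S^\top G)$.
\begin{enumerate}
\item[(a)] If $S=L$, then $\|\hU_{\le\theta}^\top V\|\le8\chi(T+1)^2e^{-Ta}$.
\item[(b)] If $\hl_{S+1}\le\theta$, then $\|(I-VV^\top)\hU_L\|\le4\chi(T+1)^2e^{-Ta}$.
\item[(c)] Let $G$ consist of the top $L$ eigenvectors of $\hS_1$, and let $\theta=(1-\delta)\{\lambda_L(\hS_1)+\kappa\}$. If $g>2\kappa$, then \eqref{eq:new1} holds.
\end{enumerate}
If $G$ has independent standard normal entries, then $\chi\le3\sqrt d\,S^2\zeta^{-3/2}$ with probability at least $1-\zeta$.
\end{theorem}

Part (a) with $\theta=(1-\delta)\hl_L$ is \eqref{eq:new2}. Part (b) says that an enlarged estimator covers $\hU_L$ at the same rate. The corresponding bound in \cite[Theorem 3.10]{CLLY} is proportional to a second gap parameter, and does not tend to zero with the number of rounds when that parameter is fixed.

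When $\kappa\gg g$, the required $T$ is large, and so are the messages of Algorithm \ref{alg}. Composing filters of smaller degree reduces each message to $L$ times a polylogarithmic number of vectors, at almost no cost in rounds.

\begin{proposition}\label{prop:short}
Let $\theta\ge0$, $u>0$, $\varepsilon,\zeta\in(0,1)$ and $\xi\in(0,1/2]$. Let the integer $T\ge1$ satisfy
\begin{equation}\label{eq:T}
24\sqrt d\,L^2\zeta^{-3/2}(T+1)^2e^{-T\alpha(u)}\le\varepsilon .
\end{equation}
There is a product protocol with at most $(1+2\xi)T$ rounds and $O\big(LJ^2\xi^{-2}\log\frac{2+1/u}{\varepsilon\xi}\big)$ vectors per round that returns an orthonormal $V\in\R^{d\times L}$. If \eqref{eq:sim} holds and $\hl_L\ge\theta+\kappa u$, then $\|\hU_{\le\theta}^\top V\|\le\varepsilon$ with probability at least $1-\zeta$.
\end{proposition}

A search for $\hl_L$ then gives a procedure that needs no spectral information about $\hS$.

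\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:sim}. Let $\varepsilon,\zeta\in(0,1)$, $\xi\in(0,1/2]$ and $\Lambda=\log\{d(2+\kappa/g)/(\delta\xi\zeta)\}$. There is a product protocol with inputs $L,\kappa,\delta,\varepsilon,\zeta,\xi$ that, with probability at least $1-\zeta$, attains $\err(V)\le\varepsilon$ within
\[
(1+O(\xi))\,\frac{\log(1/\varepsilon)}{\alpha(g/\kappa)}+O\Big(1+\frac{\Lambda}{\sqrt\xi\,\alpha(g/\kappa)}\Big)
\]
rounds, each carrying $O\big(L\xi^{-2}\{\Lambda+\log(1/\varepsilon)\}\log^2(2+\hl_L/\kappa)\big)$ vectors per machine.
\end{theorem}

\begin{remark}
These bounds pass to the population covariance $\Sigma$ as in \cite[Corollary 3.9]{CLLY}. Let $U_{\le t}$ collect its eigenvectors with eigenvalues at most $t$. For $0\le t<\theta$, Lemma \ref{lem:sin} gives $\|U_{\le t}^\top V\|\le\|\hS-\Sigma\|/(\theta-t)+\|\hU_{\le\theta}^\top V\|$. Suppose that $\kappa\asymp\sqrt{d/m}$, $g\asymp1$, and $m/d$ exceeds a large constant. Then \eqref{eq:new1} falls below the pooled statistical error $\sqrt{d/(mK)}$ after $O(1+\log K/\log(m/d))$ rounds, for every $L$.
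\end{remark}

\subsection{Optimality of the two exponents}

In this subsection, fix $K\ge3$, $L,T\ge1$, $\delta\in(0,1)$ and $\lambda,\kappa>0$ with $3\kappa\le(1-\delta)\lambda$. Write $g=\delta\lambda$. The protocol may know all these numbers. An \emph{instance} is a list of positive semidefinite matrices $\hS_1,\dots,\hS_K$ satisfying \eqref{eq:sim} and $\hl_L=\lambda$. Every such list arises from some data set with $m=d$.

\begin{theorem}\label{thm:lb}
Consider any randomized $T$-round protocol that returns an orthonormal $V\in\R^{d\times S}$, $S\ge L$. The center's messages are unrestricted. The replies have prescribed lengths, totalling at most $\mathcal B$ bits. If $d\ge257(T+1)^3\max\{S,\lceil\sqrt{\mathcal B}\rceil\}$, there is an instance with $\hl_1=\lambda$ and $\hl_{L+1}\le\lambda-g$ on which, with probability at least $11/12$,
\[
\|(I-VV^\top)\hU_L\|\ge\frac{e^{-(T+1)\alpha(g/\kappa)}}{2(T+2)^{3/2}} .
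\]
For $S=L$, the left side equals $\err(V)$.
\end{theorem}

The replies in Algorithm \ref{alg} can be rounded (Lemma \ref{lem:round}), so the upper and lower bounds apply to one class of protocols. The next statement makes this concrete. Its powers $20$ and $3/2$ are chosen only for convenience.

\begin{corollary}\label{cor:exact}
Let $d=T^{20}$ and $\mathcal B=d^{3/2}$. Let $\varepsilon_T$ be the infimum of all $\varepsilon$ such that some protocol as in Theorem \ref{thm:lb}, with $S=L$, attains $\err(V)\le\varepsilon$ with probability at least $1/2$ on every instance with $\hl_1\le2\lambda$. As $T\to\infty$ with $K,L,\delta,\lambda,\kappa$ fixed,
\[
\log(1/\varepsilon_T)=T\operatorname{arccosh}(1+g/\kappa)+O(\log T).
\]
\end{corollary}

The smaller exponent in \eqref{eq:new1} and the condition $g>2\kappa$ are also sharp.

\begin{theorem}\label{thm:det}
Consider a deterministic $T$-round product protocol in which the center sends at most $\mathcal Q$ vectors in total, and let $d\ge2(T+2)^2(\mathcal Q+L)$. If $g\le2\kappa$, then $\err(V)=1$ on some instance. If $g>2\kappa$, then on some instance
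\[
\err(V)\ge\frac{e^{-(T+1)\alpha(g/\kappa-2)}}{6(T+2)^{7/2}} .
\]
\end{theorem}

\begin{remark}
For $g>2\kappa$, the difference between the two exponents is caused by the absence of an eigengap. Indeed, suppose that $\hl_{L+1}\le\hl_L-g$. Lemma \ref{lem:sin} shows that the deterministic start of Theorem \ref{thm:main}(c) has $\err(G)\le\kappa/(g-\kappa)<1$. Then $\chi$ is bounded in terms of $g/\kappa$, and part (a) gives the larger exponent without randomness. So dropping the eigengap lowers the optimal exponent of deterministic product protocols, and leaves that of randomized protocols unchanged.
\end{remark}

\section{Discussions and Future Work}\label{sec:disc}

We have identified the best exponent per round for gap-free distributed PCA under \eqref{eq:sim}. The polynomial prefactors in our upper and lower bounds do not match. The lower bounds concern the worst data satisfying \eqref{eq:sim}, and leave room for faster methods under a specific sampling model. We do not know whether the same rate is possible with only $O(L)$ vectors per round. Finally, this work is theoretical and assumes exact local arithmetic. The expansion \eqref{eq:pf} involves cancellation between large terms, so a version suited to fixed floating-point precision would need further study.

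\begin{thebibliography}{99}\small
\bibitem{AEM} P. Agui\'e, M. Even and L. Massouli\'e (2026). Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.
\bibitem{AL} Z. Allen-Zhu and Y. Li (2016). LazySVD: even faster SVD decomposition yet without agonizing pain. \emph{NIPS}.
\bibitem{AS} Y. Arjevani and O. Shamir (2015). Communication complexity of distributed convex learning and optimization. \emph{NIPS}.
\bibitem{CLLY} X. Chen, J. D. Lee, H. Li and Y. Yang (2022). Distributed estimation for principal component analysis: an enlarged eigenspace analysis. \emph{J. Amer. Statist. Assoc.} 117. arXiv:2004.02336.
\bibitem{FWWZ} J. Fan, D. Wang, K. Wang and Z. Zhu (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.} 47.
\bibitem{GSS} D. Garber, O. Shamir and N. Srebro (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. \emph{ICML}.
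\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp (2011). Finding structure with randomness. \emph{SIAM Rev.} 53.
\bibitem{LT} W. Layton and C. Trenchea (2012). Stability of two IMEX methods, CNLF and BDF2-AB2, for uncoupling systems of evolution equations. \emph{Appl. Numer. Math.} 62.
\bibitem{LZZ} Z. Li, X. Zhang and W. Zhou (2025). Few-round distributed principal component analysis: closing the statistical efficiency gap by consensus. arXiv:2503.03123.
\bibitem{MM} C. Musco and C. Musco (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NIPS}.
\bibitem{NY} A. Nemirovski and D. Yudin (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\bibitem{New} D. J. Newman (1964). Rational approximation to $|x|$. \emph{Michigan Math. J.} 11.
\bibitem{NW} N. Nisan and A. Wigderson (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22.
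\bibitem{Pol} E. Polizzi (2009). Density-matrix-based algorithm for solving eigenvalue problems. \emph{Phys. Rev. B} 79.
\bibitem{RH} G. Ramirez-Hidalgo (2026). An integral-based framework for preconditioning $f(A)b$. arXiv:2608.01003.
\bibitem{SC} N. Shao and W. Chen (2023). Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143.
\bibitem{SCB} N. Shao, W. Chen and Z. Bai (2024). EPIC: a provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786.
\bibitem{Tro} J. A. Tropp (2012). A comparison principle for functions of a uniformly random subspace. \emph{Probab. Theory Related Fields} 153.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Technical lemmas}

The first two lemmas are standard: a form of the Davis--Kahan theorem, and a crude bound for a Gaussian start.

\begin{lemma}\label{lem:sin}
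Let $A,A'$ be symmetric and $\eta>0$. Let $U$ consist of orthonormal eigenvectors of $A$ with eigenvalues in $[-t,t]$. Let $W$ consist of orthonormal eigenvectors of $A'$ with eigenvalues at least $t+\eta$. Then $\|U^\top W\|\le\|A-A'\|/\eta$.
\end{lemma}
\begin{proof}
We have $(t+\eta)\|U^\top W\|\le\|U^\top A'W\|\le\|U^\top AW\|+\|A-A'\|\le t\|U^\top W\|+\|A-A'\|$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $W\in\R^{d\times S}$ be fixed and orthonormal, and let $G\in\R^{d\times S}$ be standard Gaussian. With probability at least $1-\zeta$, $\|G\|/\sigma_{\min}(W^\top G)\le3\sqrt d\,S^2\zeta^{-3/2}$.
\end{lemma}
\begin{proof}
By Markov's inequality, $\|G\|_{\rm F}^2\le2dS/\zeta$ with probability at least $1-\zeta/2$. The distance $d_i$ from column $i$ of $W^\top G$ to the span of the other columns is distributed as $|N(0,1)|$. Hence all $d_i\ge\zeta/(2S)$ with probability at least $1-\zeta/2$. In that case $\|(W^\top G)^{-1}\|_{\rm F}^2=\sum_id_i^{-2}\le4S^3/\zeta^2$.
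\end{proof}

The next lemma says that a chain of random rotations can be followed only one step per round.

\begin{lemma}\label{lem:chain}
Let $O_1,\dots,O_{T+1}$ be independent Haar orthogonal $N\times N$ matrices. Let $v_0$ be a fixed unit vector and $v_j=O_jv_{j-1}$. One player holds the matrices with odd index, and another holds those with even index. In each of $T$ rounds they simultaneously publish messages of prescribed lengths, each a function of the sender's matrices and the messages of earlier rounds. Suppose the total length is at most $\tau^2$ bits, for an integer $\tau\ge1$. Then every orthogonal projector $P$ of rank at most $\tau$ that is determined by the messages satisfies
\[
\E\|Pv_{T+1}\|^2\le16(T+1)^2\tau/N .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a maximal inequality.} Consider at most $2^{\tau^2}$ fixed functions of the form $\Psi(O)=\sum_{i=1}^\tau\|P_iOz_i\|^2$. In each of them, the $P_i$ are orthogonal projectors of rank at most $\tau$, and the $z_i$ are pairwise orthogonal with $\|z_i\|\le1$. We claim that, for Haar $O$,
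\begin{equation}\label{eq:max}
\E\max_\Psi\Psi(O)\le16\tau^2/N .
\end{equation}
Let $\Gamma$ be an $N\times N$ standard Gaussian matrix. The vectors $\Gamma z_i$ are independent, so $\Psi(\Gamma)$ is stochastically dominated by a chi-square variable with $\tau^2$ degrees of freedom. Hence $\E e^{\Psi(\Gamma)/4}\le2^{\tau^2/2}$, and
\[
\E\max_\Psi\Psi(\Gamma)\le4\log\sum_\Psi\E e^{\Psi(\Gamma)/4}\le6\tau^2\log2 .
\]
We pass to $O$ by the usual comparison (see \cite{Tro}). In the polar decomposition $\Gamma=O|\Gamma|$, the factor $O$ is Haar and independent of $|\Gamma|$, and $\E|\Gamma|=\mu I$. A uniformly chosen singular value of $\Gamma$ has mean $\mu$, second moment $N$ and fourth moment $N(2N+1)$. H\"older's inequality gives $\mu^2\ge N^3/\{N(2N+1)\}\ge N/3$. Since $\E[\Gamma\mid O]=\mu O$, Jensen's inequality gives $\mu^2\,\E\max\Psi(O)\le\E\max\Psi(\Gamma)$. As $18\log2<16$, \eqref{eq:max} follows.

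\emph{Step 2: one round.} Let $\mathcal H_t$ consist of $O_1,\dots,O_t$ and the messages of rounds $1,\dots,t$. Let $\gamma_t$ be the supremum of $(\E\|Pv_{t+1}\|^2)^{1/2}$ over projectors $P$ of rank at most $\tau$ that are functions of $\mathcal H_t$. Then $\gamma_0\le\sqrt{\tau/N}$, and it suffices to prove $\gamma_t\le\gamma_{t-1}+4\sqrt{\tau/N}$.

Let $\mathsf a$ be the input of the player holding $O_t$. Let $\mathsf b$ be the other input, which contains $O_{t+1}$, and let $\mathsf m$ be the message its holder sends in round $t$. The inputs that produce a given transcript form a product set. Hence $\mathsf a$ and $\mathsf b$ are independent given $\mathcal H_{t-1}$. A projector $P$ as above is a function of $(\mathcal H_{t-1},\mathsf m,\mathsf a)$, and $v_t$ is a function of $(\mathcal H_{t-1},\mathsf a)$.

Using fresh independent seeds, draw $\mathsf a_1,\dots,\mathsf a_\tau$ from the conditional law of $\mathsf a$ given $\mathcal H_{t-1}$. Substitute $\mathsf a_i$ for $\mathsf a$ in these two functions to obtain $P_i$ and $v^{(i)}$. By conditional independence, $(\mathcal H_{t-1},P_i,v^{(i)},O_{t+1})$ has the law of $(\mathcal H_{t-1},P,v_t,O_{t+1})$.

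Let $\Pi_i$ project onto the span of $v^{(1)},\dots,v^{(i-1)}$, and put $z_i=(I-\Pi_i)v^{(i)}$. Given the first $i-1$ seeds, $\Pi_i$ is a function of $\mathcal H_{t-1}$ of rank less than $\tau$. Therefore $\E\|\Pi_iv^{(i)}\|^2\le\gamma_{t-1}^2$. By Minkowski's inequality,
\[
(\E\|Pv_{t+1}\|^2)^{1/2}=\Big(\frac1\tau\E\sum_i\|P_iO_{t+1}v^{(i)}\|^2\Big)^{1/2}
\le\gamma_{t-1}+\Big(\frac1\tau\E\sum_i\|P_iO_{t+1}z_i\|^2\Big)^{1/2}.
\]
Now condition on $O_1,\dots,O_{t-1}$ and on all seeds. The matrix $O_{t+1}$ is still Haar. The family $(P_i,z_i)_{i\le\tau}$ is determined by $\mathsf m$ and the messages of the first $t-1$ rounds, so it takes at most $2^{\tau^2}$ values. The $z_i$ are pairwise orthogonal with norm at most $1$. By \eqref{eq:max}, the last term is at most $4\sqrt{\tau/N}$.
\end{proof}

\subsection{Proofs for the evaluation of the filter}

\subsubsection*{Proof of Lemma \ref{lem:filter}}
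The function $h$ is a ratio of two polynomials of degree $2M$, with $h(\infty)=1/2$. Since $\beta(\ii y)=e^{-\ii\phi(y)}$, the $2M$ points $\pm\ii y_\nu$ are poles of $h$. They are therefore simple, and there are no others. Differentiating the same identity gives $\beta'(\pm\ii y_\nu)=\phi'(y_\nu)$, so the residues equal $w_\nu$. Thus
\[
h(x)=\frac12+\sum_\nu\frac{2w_\nu x}{x^2+y_\nu^2},
\]
and multiplication by $p$ gives \eqref{eq:pf}. Differentiating at $0$,
\[
2\sum_\nu\frac{w_\nu}{y_\nu^2}=h'(0)=\frac{\phi'(0)}4=2R\sum_{j=1}^Jj4^{-j}\le\frac{8R}9 .
\]

For $x\ge0$ we have $0\le\beta(x)\le1$. Hence $1/2\le h(x)\le1$ and $0\le h(-x)=1-h(x)\le\beta(x)$. This gives $|f|\le1$ on $[-1,1]$ and $f\ge C_s/2$ on $[1,\infty)$.

Let $x\in[4^{j-1},4^j]$ with $1\le j\le J$. The $j$-th fraction in \eqref{eq:filter} has modulus at most $1/3$, so $\beta(x)\le9^{-jR}$. Also $p(x)\le x^r(2x)^s=2^{-r}(2x)^R\le2^{-r}8^{jR}$. Hence $p\beta\le2^{-r}$ on $[1,4^J]$. For such $x$ it follows that $|f(-x)|\le2^{-r}$ and $f(x)\ge p(x)-2^{-r}\ge C_s(x)-2^{-r}$. Finally, if $r\ge1$ and $x\ge4$, then $x^rh(x)\ge1$, so $f(x)\ge C_s(x)$. \qed

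\subsubsection*{Proof of Lemma \ref{lem:solver}}
By linearity, $Z_t=A_tG$. As formal power series in $z$, \eqref{eq:rec} reads
\[
\sum_{t\ge0}A_{t+1}z^t=\frac{1+\rho^2}{1-z}\big\{D-\ii cI+(1+\rho^2)zE+\rho^2z^2(D+\ii cI)\big\}^{-1}.
\]
The right side equals its transpose, so $A_t=A_t^\top$.

For the error bound, let $G$ be a complex unit vector and $Z=(X-\ii yI)^{-1}G$, so that $\|Z\|\le1/y$. The identities $1+\rho^2=2\rho c$ and $1-\rho^2=2\rho y$ show that the constant sequence $Z$ satisfies \eqref{eq:rec}. Therefore $e_t=\rho^{-t}(Z_t-Z)$ satisfies
\[
e_{t+1}-e_{t-1}+\frac{\ii}{c}D(e_{t+1}+e_{t-1})+2\ii Ee_t=0,\qquad e_{-1}=-\rho Z,\quad e_0=-Z .
\]
Take the real part of the inner product with $e_{t+1}+e_{t-1}$. Since $\ii D$ and $\ii E$ are skew-Hermitian, the term with $D$ vanishes, and the quantity
\[
\mathcal I_t=\|e_{t+1}\|^2+\|e_t\|^2+2\re\langle e_{t+1},\ii Ee_t\rangle
\]
satisfies $\mathcal I_t=\mathcal I_{t-1}$. Its value is $\mathcal I_{-1}=(1+\rho^2)\|Z\|^2\le2\|Z\|^2$. Because $\|E\|\le1$, we have $\mathcal I_t\ge\|e_{t+1}+\ii Ee_t\|^2$. Thus $\|e_{t+1}\|\le\|e_t\|+\sqrt2\|Z\|$, and $\|e_t\|\le(1+\sqrt2\,t)/y$. \qed

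\subsubsection*{Proof of Lemma \ref{lem:F}}
We have $F=q(X)+2\sum_\nu w_\nu\re\{p(\ii y_\nu)A_{\nu,R+1}\}$, which is real and symmetric. Since $\ii y=(z+z^{-1})/2$ for $z=\ii/\rho$, we get $|C_s(\ii y)|=|z^s+z^{-s}|/2\le\rho^{-s}$. Moreover $y\rho\le1/2$. Hence
\[
|p(\ii y)|\,\rho^{R+1}/y\le(y\rho)^{r+1}/y^2\le2^{-r-1}/y^2 .
\]
Taking entrywise real parts does not increase the spectral norm. By Lemmas \ref{lem:filter} and \ref{lem:solver},
\[
\|F-f(X)\|\le2^{-r}\{1+\sqrt2(R+1)\}\frac{4R}9\le2^{-r}R(R+2),
\]
which is the claim. \qed

\subsection{Proofs for the estimation of the leading eigenspace}

\subsubsection*{Proof of Theorem \ref{thm:main}}
Put $\eta=(T+1)^2\|G\|$. By Lemma \ref{lem:F}, $\|Y-f(X)G\|\le\eta-\|G\|$. Since $|f|\le1$ on $[-4^J,1]$, this gives $\|\hU_{\le\theta}^\top Y\|\le\eta$. Consequently, for any $\gamma>0$,
\begin{equation}\label{eq:ratio}
\sigma_{\min}(Y)\ge\gamma-\eta\quad\Longrightarrow\quad\|\hU_{\le\theta}^\top V\|\le2\eta/\gamma .
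\end{equation}
Indeed, the conclusion is trivial if $\gamma<2\eta$, and otherwise $\sigma_{\min}(Y)\ge\gamma/2$.

(a) At the top $L$ eigenvalues of $X$ we have $f\ge\cosh(Ta)/2\ge e^{Ta}/4$. Apply \eqref{eq:ratio} with $\gamma=e^{Ta}\sigma_{\min}(\hU_L^\top G)/4$.

(b) We follow the range-finder argument of \cite{HMT}, and may assume $\chi<\infty$. Note that $S\ge L$. For a unit vector $v$ in the range of $\hU_L$, choose $v'$ in that range with $f(X)v'=v$, so that $\|v'\|\le4e^{-Ta}$. Let $z=(\hU_S^\top G)^{-1}\hU_S^\top v'$. Then $Gz=v'+e$, where $e=(I-\hU_S\hU_S^\top)Gz$ lies in the range of $\hU_{\le\theta}$. Hence
\[
\|Yz-v\|\le\|f(X)e\|+(\eta-\|G\|)\|z\|\le\eta\|z\|\le4\chi(T+1)^2e^{-Ta}.
\]

(c) Let $\mu=\lambda_L(\hS_1)$. By Weyl's inequality, $\mu+\kappa\ge\hl_L$. So $\theta\ge(1-\delta)\hl_L$, and $\err(V)\le\|\hU_{\le\theta}^\top V\|$. Every unit vector $v$ in the range of $G$ satisfies
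\[
v^\top Xv\ge1+\frac{\mu-\kappa-\theta}\kappa=\frac{\delta(\mu+\kappa)}\kappa-1\ge\frac g\kappa-1>1 .
\]
The function $\psi(x)=C_T(\max\{x,1\})$ is convex and nondecreasing, and $|f|\ge(\psi-1)/2$. By Jensen's inequality,
\[
\|f(X)v\|\ge v^\top|f|(X)v\ge\{C_T(g/\kappa-1)-1\}/2 .
\]
Since $\|G\|=1$, \eqref{eq:ratio} applies with $\gamma=e^{T\alpha(g/\kappa-2)}/4$. The second inequality in \eqref{eq:new1} follows from $e^{\alpha(u)}\ge1+2u$.

The last assertion of the theorem is Lemma \ref{lem:gauss}. \qed

\subsubsection*{Proof of Proposition \ref{prop:short}}
Let $a=\alpha(u)$ and $\eta=u/\{2(1+u)\}$, and let $G\in\R^{d\times L}$ be standard Gaussian. For $r\ge1$, put $s=1+\lceil(r+1)/\xi\rceil$. Then $R\le(1+\xi)(s-1)$ and $R+1\le3(r+1)/\xi$. Take the least $r\ge1$ with
\[
\Delta:=2^{-r}(R+1)^2\le\varepsilon\eta/2 .
\]
This gives $R=O\big(\xi^{-1}\log\frac{2+1/u}{\varepsilon\xi}\big)$. If $T\le R/\xi$, the protocol of Theorem \ref{thm:main}(a) already has the required properties. So assume $R<\xi T$.

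Let $F$ be the matrix of Lemma \ref{lem:F} for these $r,s$, and let $n=\lceil T/(s-1)\rceil$. Compute $Y=C_n(F/(1+\eta))G$ by the three-term Chebyshev recurrence, and return $V=\operatorname{orth}(Y)$. This takes $n$ calls of Algorithm \ref{alg}. Hence it uses $nR\le(1+\xi)T+R\le(1+2\xi)T$ rounds of $O(LRJ^2)$ vectors.

Suppose $\hl_L\ge\theta+\kappa u$. Since $\Delta\le\eta$, Lemmas \ref{lem:filter} and \ref{lem:F} give $F\succeq-(1+\eta)I$ and
\[
\frac{\lambda_L(F)}{1+\eta}\ge\frac{\cosh(sa)-\Delta}{1+\eta}\ge(1-2\eta)\cosh(sa)=\frac{\cosh(sa)}{\cosh a}\ge\cosh((s-1)a).
\]
Apply Lemma \ref{lem:gauss} to the top $L$ eigenvectors of $F$, which do not depend on $G$. With probability at least $1-\zeta$,
\[
\|G\|/\sigma_{\min}(Y)\le6\sqrt d\,L^2\zeta^{-3/2}e^{-Ta}\le\varepsilon/2 .
\]
Let $W$ collect the eigenvectors of $F$ with eigenvalues above $1+\eta$. Then $\|(I-WW^\top)Y\|\le\|G\|$, so $\|(I-WW^\top)V\|\le\varepsilon/2$. Lemma \ref{lem:sin}, applied to $f(X)$ and $F$ with $t=1$, gives $\|\hU_{\le\theta}^\top W\|\le\Delta/\eta\le\varepsilon/2$. Adding the two bounds completes the proof. \qed

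\subsubsection*{Proof of Theorem \ref{thm:adapt}}
With $a=\alpha(u)$, we have $(T+1)^2\le\{1+2/(\xi a)\}^2e^{\xi aT}$. Hence \eqref{eq:T} holds for
\begin{equation}\label{eq:T2}
T=\Big\lceil\frac{\log(1/\varepsilon)+\log\big[24\sqrt d\,L^2\zeta^{-3/2}\{1+2/(\xi a)\}^2\big]}{(1-\xi)a}\Big\rceil .
\end{equation}

The center maintains an interval $[\ell,\ell+w]$ intended to contain $\hl_L$. It starts from $[\max\{\mu-\kappa,0\},\mu+\kappa]$, where $\mu=\lambda_L(\hS_1)$. While $w>\xi\delta\ell$, it performs a test. The $i$-th test runs Proposition \ref{prop:short} with fresh randomness, threshold $\theta=\ell+w/2$, $u=w/(4\kappa)\le1/2$, accuracy $\sqrt{\xi\delta/6}$, failure probability $2^{-i-1}\zeta$, and slack parameter $1/2$ (also in \eqref{eq:T2}). One further round gives $V^\top\hS V$. If its smallest eigenvalue is at least $\ell+w/4$, the center discards the lowest quarter of the interval. Otherwise it discards the highest quarter.

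The first decision is always correct, by the Courant--Fischer theorem. The second can be wrong only if $\hl_L>\ell+3w/4=\theta+\kappa u$. In that case, except with the allotted probability,
\[
V^\top\hS V\succeq\theta(1-\xi\delta/6)I\succeq(\ell+w/4)I,
\]
because $\hS\succeq0$ and $\theta\le3w/(2\xi\delta)$, and so the second decision is not taken. Thus, with probability at least $1-\zeta/2$, every interval contains $\hl_L$. We work on this event.

At each test $w>\xi\delta(\hl_L-w)$, so $w>\xi g/2$. The widths start at no more than $2\kappa$ and shrink by the factor $3/4$, so there are $O(\Lambda)$ tests. By \eqref{eq:T2}, a test costs $O(\Lambda\sqrt{\kappa/w})$ rounds. These costs sum to $O(\Lambda\sqrt{\kappa/(\xi g)})$, and $\sqrt{\kappa/g}\le\sqrt2/\alpha(g/\kappa)$.

When the search stops, put $\theta=(1-\delta)(\ell+w)$ and $u=(1-\xi)\delta(\ell+w)/\kappa$. Then $\theta\ge(1-\delta)\hl_L$ and $\hl_L-\theta\ge\delta(\ell+w)-w\ge\kappa u$. By concavity, $\alpha(u)\ge(1-\xi)\alpha(g/\kappa)$. A final run of Proposition \ref{prop:short} with parameters $\varepsilon,\zeta/2,\xi$ gives $\err(V)\le\varepsilon$, and \eqref{eq:T2} gives the stated number of rounds. All runs have $\theta\le\hl_L+2\kappa$ and $u\ge\xi g/(8\kappa)$, which gives the stated message size. \qed

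\subsection{Proofs of optimality}

Throughout, let $H=T+1$ and $b=\lambda-g-\kappa$, so that $b\ge2\kappa$. For $a>0$, put $\omega_j=\sinh((H+1-j)a)$. Then
\begin{equation}\label{eq:omega}
\omega_{H+1}=0,\qquad\omega_{j-1}+\omega_{j+1}=2\omega_j\cosh a,\qquad
\frac{\omega_H}{(\sum_{j=0}^H\omega_j^2)^{1/2}}\ge\frac{e^{-Ha}}{(H+1)^{3/2}}.
\end{equation}
The inequality holds because $\omega_j\le\omega_0$ and $\omega_0/\omega_H=\sum_{i=0}^He^{(H-2i)a}\le(H+1)e^{Ha}$.

\subsubsection*{Proof of Theorem \ref{thm:lb}}
Let $\tau=\max\{S,\lceil\sqrt{\mathcal B}\rceil\}$, $N=256H^2\tau$ and $a=\alpha(g/\kappa)$, so that $\lambda=b+\kappa\cosh a$. Take $O_j,v_j$ as in Lemma \ref{lem:chain}. Since $d\ge L+HN$, we may split the coordinates into $L-1$ leading ones, a layer $0$ of dimension one, layers $1,\dots,H$ of dimension $N$, and a remainder. Set
\[
\hS_1=\operatorname{diag}\big(\lambda I_{L-1},\ \lambda-\kappa\omega_1/(2\omega_0),\ bI_{d-L}\big)\succeq bI .
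\]
Let $B_j$ be the symmetric matrix supported on the blocks $(j,j-1)$ and $(j-1,j)$ whose $(j,j-1)$ block is $\kappa v_1/2$ for $j=1$ and $\kappa O_j/2$ for $2\le j\le H$. Let $B_{\rm odd}$ and $B_{\rm even}$ be the sums of the $B_j$ over odd and even $j$. Each has norm $\kappa/2$.

Split machines $2,\dots,K$ into two groups of sizes $K_{\rm odd},K_{\rm even}\ge K/4$. Give their members the matrices $\hS_1+(K/K_{\rm odd})B_{\rm odd}$ and $\hS_1+(K/K_{\rm even})B_{\rm even}$, respectively. These are positive semidefinite because $b\ge2\kappa$. The average is $\hS=\hS_1+B_{\rm odd}+B_{\rm even}$, so \eqref{eq:sim} holds.

By \eqref{eq:omega}, the vector $x$ with layers $\omega_0,\omega_1v_1,\dots,\omega_Hv_H$ satisfies $\hS x=\lambda x$. Together with the leading coordinates, this makes $\lambda$ an eigenvalue of multiplicity at least $L$. The principal submatrix of $\hS$ on the last $d-L$ coordinates is at most $(b+\kappa)I$, so $\hl_{L+1}\le\lambda-g$. Hence $\hl_1=\dots=\hl_L=\lambda$, and $x$ lies in the range of $\hU_L$.

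Fix the random coins of the protocol. Since $\hS_1$ does not depend on the $O_j$, the center's messages and output are functions of the replies received so far. The two groups therefore act as the players of Lemma \ref{lem:chain}. Let $P$ project onto the column space of the layer-$H$ block of $V$. Then $\E\|Pv_H\|^2\le1/16$. By Markov's inequality, $\|(I-P)v_H\|\ge1/2$ with probability at least $11/12$. On this event,
\[
\|(I-VV^\top)\hU_L\|\ge\frac{\|(I-VV^\top)x\|}{\|x\|}\ge\frac{\omega_H}{2\|x\|}\ge\frac{e^{-Ha}}{2(H+1)^{3/2}} .
\]
Averaging over the coins shows that some fixed choice of the $O_j$ gives this bound with probability at least $11/12$. When $S=L$, both the left side and $\err(V)$ equal the sine of the largest principal angle between $V$ and $\hU_L$. \qed

\subsubsection*{Proof of Corollary \ref{cor:exact}}
We first check that finitely many bits suffice.

\begin{lemma}\label{lem:round}
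In Theorem \ref{thm:main}, let $\Omega=dKT\{2+\lambda_1(\hS_1)/\kappa\}$. Each entry of each reply can be rounded to $O(T\log\Omega)$ bits so that all conclusions hold with $(T+1)^2+1$ in place of $(T+1)^2$.
\end{lemma}
\begin{proof}
Since $\theta$ and $\hl_1$ are at most $\lambda_1(\hS_1)+\kappa$, the numbers $\|X\|,\|D\|,4^J,M$ are at most $\Omega^{O(1)}$. From $\pi=\phi(\infty)-\phi(y_M)\le2M4^J/y_M$ we get $y_\nu\le M4^J$. Lemma \ref{lem:filter} gives $w_\nu\le Ty_\nu^2$. Also $\|(D-\ii cI)^{-1}\|\le1$.

So the linear recurrences in Algorithm \ref{alg} have coefficients of norm at most $\Omega^{O(1)}$. By \eqref{eq:pf}, the coefficients in its last line are at most $\Omega^{O(T)}$. Rounding the replies to multiples of $\kappa\|G\|\Omega^{-CT}$ therefore changes $Y$ by at most $\|G\|\Omega^{O(T)-CT}$. This is at most $\|G\|$ for a large absolute constant $C$.

Since $0\preceq\hS_k\preceq K\hS$, all entries of the replies are at most $\kappa\|G\|\Omega^{O(T)}$ in modulus, which gives the bit count. The proof of Theorem \ref{thm:main} used $Y$ only through the bound on $\|Y-f(X)G\|$, so it applies with $\eta$ increased by $\|G\|$.
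\end{proof}

With this rounding, the protocol of Theorem \ref{thm:main}(a) with $\theta=\lambda-g$ and a Gaussian start uses $O(dT^3\log T)$ bits, with constants depending on the fixed parameters. This is below $\mathcal B$ for large $T$. Hence $\varepsilon_T=O(T^{12}e^{-T\alpha(g/\kappa)})$. For large $T$ we also have $257(T+1)^3\max\{L,T^{15}\}\le d$, so Theorem \ref{thm:lb} gives the matching lower bound. \qed

\subsubsection*{Proof of Theorem \ref{thm:det}}
We construct $\hS_1\succeq2\kappa I$ and a symmetric $B$ with $\|B\|\le\kappa$, and give every other machine the matrix $\hS_1+\frac K{K-1}B\succeq0$. Then $\hS=\hS_1+B$, and a query $w$ reveals exactly $Bw$.

Suppose $g\le2\kappa$. Take $\hS_1=(\lambda-\kappa)I$ and answer each query $w$ by $-\kappa w$. Afterwards choose a rank-$L$ orthogonal projector $\Pi$ that annihilates all queries and $V$. The matrix $B=\kappa(2\Pi-I)$ agrees with all answers. For it, $\hl_L=\lambda$, while $V$ lies in the eigenspace of $\lambda-2\kappa\le\lambda-g$. Thus $\err(V)=1$.

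Now suppose $u=g/\kappa-2>0$, and let $\epsilon=1/\{4(H+1)^2\}$. Let $\mathcal E$ be the symmetric tridiagonal matrix indexed by $0,\dots,H$ with
\[
\mathcal E_{00}=-1+\epsilon,\qquad\mathcal E_{01}=\epsilon,\qquad\mathcal E_{j,j+1}=1/2\quad(1\le j<H),
\]
and all other diagonal entries zero. Its absolute row sums are at most $1$, so $\|\mathcal E\|\le1$. Let $\mathcal X$ be $\mathcal E$ with $g/\kappa$ added to the $(0,0)$ entry. By this entry and the row sums, the top eigenvalue $\cosh a$ of $\mathcal X$ lies in $[1+u+\epsilon,1+u+2\epsilon]$. By interlacing, the other eigenvalues are at most $1$. Concavity gives $a\le\alpha(u)+\alpha(2\epsilon)\le\alpha(u)+1/(H+1)$.

Solving rows $H,\dots,1$ of the eigenvalue equation shows that the unit top eigenvector $x$ is proportional to $(\omega_0/(2\epsilon),\omega_1,\dots,\omega_H)$. By \eqref{eq:omega},
\begin{equation}\label{eq:last}
|x_H|\ge\frac{2\epsilon\,e^{-Ha}}{(H+1)^{3/2}}\ge\frac{e^{-H\alpha(u)}}{6(H+1)^{7/2}} .
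\end{equation}

Let $N=(T+2)(\mathcal Q+L)$. We choose orthonormal $Q_0,\dots,Q_H\in\R^{d\times N}$ with mutually orthogonal ranges while the protocol runs. Fix $Q_0$ and set $\hS_1=bI+gQ_0Q_0^\top$. After seeing the queries of round $t$, choose $Q_t$ orthogonal to all queries made so far. Answer each query $w$ of that round by
\[
\kappa\sum_{i\le t}\sum_{j<t}\mathcal E_{ij}Q_iQ_j^\top w .
\]
After seeing the output, choose $Q_H$ orthogonal to all queries and to $V$. The bound on $d$ leaves room for these choices.

Finally, choose a rank-$L$ orthogonal projector $\Pi$ on $\R^N$ that annihilates $Q_j^\top w$ for every $j\le T$ and every query or output column $w$. This is possible because there are at most $(T+1)(\mathcal Q+L)$ such vectors. Put
\[
B=\kappa\sum_{i,j=0}^H\mathcal E_{ij}Q_i(I-\Pi)Q_j^\top+\kappa Q_0\Pi Q_0^\top .
\]
The two terms act on orthogonal subspaces, so $\|B\|\le\kappa$. A query $w$ of round $t$ has $Q_j^\top w=0$ for $j\ge t$, so $B$ agrees with all answers.

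The matrix $\hS$ has exactly two distinct eigenvalues above $b+\kappa=\lambda-g$. One is $\lambda$, with the $L$-dimensional eigenspace $\operatorname{range}(Q_0\Pi)$. The other is $b+\kappa\cosh a<\lambda$, with eigenspace $\{\sum_jx_jQ_jz:\Pi z=0\}$. In particular, $\hl_L=\lambda$.

A column $v$ of $V$ is orthogonal to the first eigenspace. Since $Q_H^\top v=0$, the Cauchy--Schwarz inequality bounds the squared norm of its projection onto the second by $\|\sum_{j<H}x_jQ_j^\top v\|^2\le1-x_H^2$. Therefore $\err(V)\ge|x_H|$, and \eqref{eq:last} completes the proof. \qed

\end{document}
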